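\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\KL}{\mathscr{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of the ISS Small-Gain Theorem for General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the small-gain theorem of
  Dashkovskiy, R\"uffer and Wirth. The theorem states that a finite network of
  input-to-state stable (ISS) systems with additive gains is ISS, if its gain
  matrix satisfies the strong small-gain condition. The proof consists of one
  application of the pigeonhole principle and one telescoping sum. It needs no
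  induction over subnetworks, no limit along trajectories and no
  characterization of ISS by weaker properties. It also gives closed formulas
  for a transient bound and a gain of the network.
\end{abstract}

\paragraph{Keywords} Interconnected systems -- input-to-state stability --
small-gain theorem -- monotone maps -- explicit estimates

\paragraph{MSC-classification:} 93D25 (Primary) 93C10, 93A15, 34D23 (Secondary)

\section{Introduction}

Large nonlinear systems are often easier to understand part by part than as a
whole. Input-to-state stability (ISS), introduced by Sontag \cite{Son89}, suits
this point of view, because it measures the influence of one part on another by
a single function, the gain. Small-gain theorems tell us how weak these
influences have to be for the whole system to be ISS.

For two systems in feedback such a theorem is due to Jiang, Teel and Praly
\cite{JTP94}. Dashkovskiy, R\"uffer and Wirth \cite{DRW} extended it to any
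finite number of systems with additive gains. They collect the gains in a
monotone map $\Gamma$ on the positive orthant and assume that
\[
  \Gamma(D(s))\not\geq s\qquad\text{for all } s\geq0,\ s\neq0,
\]
where $D$ adds a function of class $\K_\infty$ to the identity in each
component. This is now called the strong small-gain condition. Their proof first
bounds the solutions $w$ of $w\leq\Gamma(w)+v$ by an induction over nested sets
of indices. From this it obtains boundedness of trajectories and, by taking
upper limits, an asymptotic gain. ISS then follows from a substantial theorem of
Sontag and Wang \cite{SoW96}.

In \cite{Mir21} Mironchenko removes the dependence on \cite{SoW96}, and so
covers infinite-dimensional subsystems. He retains the lemma of \cite{DRW},
establishes an asymptotic gain that is uniform on bounded sets of states and
inputs, and converts it into ISS by a characterization from \cite{MiW18}.
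Mironchenko, Kawan and Gl\"uck \cite{MKG21} take this approach to infinite
networks. They also introduce a uniform small-gain condition and show that for
finite networks it is equivalent to the strong one. Of the proofs known to us,
those in \cite{Mir21,MKG21} are the most elementary and the closest to ours.

Other network theorems start from different data. In \cite{KaJ11} the gains are
combined by maxima, and in \cite{DRW10} they are given in terms of Lyapunov
functions. A recent survey is \cite{JiL26}.

In this paper we prove the theorem of \cite{DRW}, under its original hypotheses,
by two observations. First, the components of a vector $w\in\R^n_+$ cannot
occupy $n$ disjoint intervals lying below the largest of them. Cutting $w$ at an
empty interval and using the small-gain condition once, we find a component in
which $w$ exceeds $\Gamma(w)$ by a definite amount. Second, along a trajectory
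this excess forces a decrease of one scalar quantity, the sum of the future
maxima of the subsystems. Adding up these decreases gives the ISS estimate
itself, so there is no asymptotic property left to convert.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} contains the
complete proof and the special case of linear gains. In Section~\ref{sec:interp}
we compare the argument with earlier ones and identify the ideas taken from
them. Section~\ref{sec:concl} concludes.

\section{Problem description}
\label{sec:problem}

\paragraph{Notation}
Let $\R_+=[0,\infty)$. Vectors in $\R^n_+$ are ordered componentwise, so
$v\not\geq s$ means that $v_i<s_i$ for at least one $i$. For $s\in\R^n_+$ we put
$|s|=\max_i s_i$. Inputs are measurable and essentially bounded, with essential
supremum norm $\|u\|_\infty$.

\begin{definition}
  (i) The class $\K$ consists of the continuous, strictly increasing functions
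  $\R_+\to\R_+$ that vanish at zero, and $\K_\infty$ of its unbounded members.

  (ii) The class $\KL$ consists of the functions $\beta:\R_+^2\to\R_+$ such that
  every $\beta(\cdot,t)$ is in $\K$ and every $\beta(r,\cdot)$ is non-increasing
  with limit zero.
\end{definition}

\begin{definition}
  A system $\dot x=f(x,u)$ is ISS, if its solutions exist on $\R_+$ and there
  are $\hat\beta\in\KL$ and $\hat\gamma\in\K$ with
  \[
    |x(t)|\leq\hat\beta(|x(0)|,t)+\hat\gamma(\|u\|_\infty)
  \]
  for all initial states, all inputs and all $t\geq0$.
\end{definition}

\paragraph{Problem statement}
We study the network
\begin{equation}
  \label{eq:net}
  \dot x_i=f_i(x_1,\ldots,x_n,u),\qquad i=1,\ldots,n,
\end{equation}
with $x_i\in\R^{N_i}$ and $u\in\R^L$. Each $f_i$ is continuous, and locally
Lipschitz in $x=(x_1,\ldots,x_n)$ uniformly for bounded $u$. Each $\R^{N_i}$
carries an arbitrary norm, and we put $|x|=\max_i|x_i|$. By equivalence of
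norms, this choice does not affect whether \eqref{eq:net} is ISS.

The subsystems are assumed to be ISS in the following sense. There are
$\beta_i\in\KL$, $\gamma_{ij}\in\K\cup\{0\}$ and $\gamma\in\K$, such that every
solution of \eqref{eq:net} satisfies
\begin{equation}
  \label{eq:sub}
  |x_i(t)|\leq\beta_i(|x_i(0)|,t)
  +\sum_{j=1}^n\gamma_{ij}\Big(\sup_{0\leq\theta\leq t}|x_j(\theta)|\Big)
  +\gamma(\|u\|_\infty),\qquad i=1,\ldots,n,
\end{equation}
as long as it exists. The gain matrix is the map $\Gamma:\R^n_+\to\R^n_+$ with
components
\[
  \Gamma_i(s)=\sum_{j=1}^n\gamma_{ij}(s_j).
\]
The problem is to deduce ISS of \eqref{eq:net} from a condition on $\Gamma$.

\paragraph{Additional preliminaries}
We use two standard facts about differential equations. Each initial state and
input determine a unique maximal solution, which is defined on all of $\R_+$ if
it is bounded. Also, $x(\tau+\cdot)$ is a solution for the input
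$u(\tau+\cdot)$, whose norm is at most $\|u\|_\infty$. Hence \eqref{eq:sub} may
be applied with any initial time $\tau$ in place of $0$.

\section{Main results}
\label{sec:main}

\subsection{Nonlinear gains}

Given $\alpha_1,\ldots,\alpha_n\in\K_\infty$, let $D$ be the bijection of
$\R^n_+$ with components
\begin{equation}
  \label{eq:D}
  D_i(s)=s_i+\alpha_i(s_i).
\end{equation}
To state the estimate we put
\[
  \beta=\max_i\beta_i,\qquad
  g=\max_i\sum_{j=1}^n\gamma_{ij},\qquad
  \delta=\min_i\,\alpha_i\circ(\Id+\alpha_i)^{-1},
\]
and
\[
  \lambda=(\Id+g)^{-1}\circ\delta,\qquad \eta=\lambda^n,
\]
where powers denote composition. Then $\beta\in\KL$ and
$\delta,\lambda,\eta\in\K_\infty$, and $\lambda(r)\leq\delta(r)<r$ for $r>0$.

\begin{theorem}[small-gain theorem for networks]
  \label{thm:main}
  Let the subsystems of \eqref{eq:net} satisfy \eqref{eq:sub}, and assume that
  for some $D$ of the form \eqref{eq:D}
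  \begin{equation}
    \label{eq:sgc}
    \Gamma(D(s))\not\geq s\qquad\text{for all }s\in\R^n_+\setminus\{0\}.
  \end{equation}
  Then \eqref{eq:net} is ISS. More precisely, every solution exists on $\R_+$
  and satisfies
  \begin{equation}
    \label{eq:iss}
    \eta(|x(t)|)\leq
    2\max\big\{\tilde\beta(\sigma(|x(0)|),t),\ \gamma(\|u\|_\infty)\big\},
    \qquad t\geq0,
  \end{equation}
  where
  \[
    \sigma(r)=\eta^{-1}(2\beta(r,0)),\qquad
    \tilde\beta(r,t)=\frac{nr}{\max\{1,\sqrt t\}}+\beta(r,\sqrt t).
  \]
\end{theorem}

\begin{remark}
  The first assertion is the main theorem of \cite{DRW} (Theorem~4 of the 2005
  preprint). It follows from \eqref{eq:iss} with
  $\hat\beta(r,t)=\eta^{-1}(2\tilde\beta(\sigma(r),t))$ and
  $\hat\gamma=\eta^{-1}\circ(2\gamma)$, because $\sigma\in\K$ and
  $\tilde\beta\in\KL$.
\end{remark}

Condition \eqref{eq:sgc} enters only through the next lemma.

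\begin{lemma}
  \label{lem:gap}
  If \eqref{eq:sgc} holds, then for each $w\in\R^n_+$ there is an index $i$ with
  \[
    w_i-\Gamma_i(w)\geq\eta(|w|).
  \]
\end{lemma}

\begin{proof}
  We may assume $w\neq0$. The numbers $a_k=\lambda^k(|w|)$ decrease strictly
  from $a_0=|w|$ to $a_n=\eta(|w|)$. The $n$ open intervals $(a_{k+1},a_k)$,
  $0\leq k<n$, are disjoint and miss the largest of the $n$ components of $w$.
  So one of them, say $(a_{k+1},a_k)$, contains no component of $w$.

  Let $\hat w$ be $w$ with all components $w_j\leq a_{k+1}$ replaced by zero.
  Then $\hat w\neq0$, and its nonzero components are at least $a_k$. Condition
  \eqref{eq:sgc} for $s=D^{-1}(\hat w)$ gives an index $i$ with
  $\Gamma_i(\hat w)<s_i$. In particular $s_i>0$, so $w_i=\hat w_i\geq a_k$.
  Therefore
  \[
    w_i=s_i+\alpha_i(s_i)\geq s_i+\delta(a_k)
    \quad\text{and}\quad
    \Gamma_i(w)\leq\Gamma_i(\hat w)+g(a_{k+1})<s_i+g(a_{k+1}).
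  \]
  Subtracting, and using the definition of $\lambda$, we obtain
  \[
    w_i-\Gamma_i(w)>\delta(a_k)-g(a_{k+1})=a_{k+1}\geq\eta(|w|).\qedhere
  \]
\end{proof}

For the theorem we derive one inequality along a solution. Boundedness is a
special case of it, and decay follows by summation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Fix a maximal solution $x$ and a time $t$ in its interval of existence, and
  write $c=\gamma(\|u\|_\infty)$. For $\tau\geq0$ define
  \[
    w_i(\tau)=\sup_{\tau\leq\theta\leq t}|x_i(\theta)|,\qquad
    V(\tau)=\sum_{i=1}^n w_i(\tau),
  \]
  with $w_i(\tau)=0$ for $\tau>t$. Each $w_i$ is finite and non-increasing.

  Let $\tau\in[0,t]$ and $T\geq0$. We apply \eqref{eq:sub} with initial time
  $\tau$ and take the supremum over the final times in $[\tau+T,t]$, if there
  are any. This gives
  \[
    w_i(\tau+T)\leq\beta(|x(\tau)|,T)+\Gamma_i(w(\tau))+c,\qquad i=1,\ldots,n.
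  \]
  For the index $i$ that Lemma~\ref{lem:gap} assigns to $w(\tau)$ we have
  $\Gamma_i(w(\tau))\leq w_i(\tau)-\eta(|w(\tau)|)$. Since
  $w_i(\tau)-w_i(\tau+T)\leq V(\tau)-V(\tau+T)$, it follows that
  \begin{equation}
    \label{eq:key}
    \eta(|w(\tau)|)\leq V(\tau)-V(\tau+T)+\beta(|x(\tau)|,T)+c.
  \end{equation}

  \emph{Boundedness:} Let $R=|w(0)|$, which is the maximum of $|x|$ on $[0,t]$.
  For $\tau=T=0$ inequality \eqref{eq:key} reads
  \begin{equation}
    \label{eq:bound}
    \eta(R)\leq\beta(|x(0)|,0)+c.
  \end{equation}
  The right hand side is independent of $t$. So $x$ is bounded and exists on
  $\R_+$.

  \emph{Decay:} Take $T=\sqrt t$ and
  $m=\lfloor\sqrt t\rfloor+1\geq\max\{1,\sqrt t\}$. The $m$ times $\tau=kT$,
  $k=0,\ldots,m-1$, lie in $[0,t]$. At each of them $|x(t)|\leq|w(\tau)|$ and
  $|x(\tau)|\leq R$. We average \eqref{eq:key} over these times. The differences
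  of $V$ add up to $V(0)-V(mT)\leq nR$, so
  \begin{equation}
    \label{eq:decay}
    \eta(|x(t)|)\leq\frac{nR}{m}+\beta(R,\sqrt t)+c\leq\tilde\beta(R,t)+c.
  \end{equation}

  If $\beta(|x(0)|,0)\leq c$, then \eqref{eq:bound} gives
  $\eta(|x(t)|)\leq2c$. Otherwise \eqref{eq:bound} gives $R\leq\sigma(|x(0)|)$,
  which we insert in \eqref{eq:decay}. In both cases \eqref{eq:iss} holds.
\end{proof}

\subsection{Linear gains}

If all $\gamma_{ij}$ are linear, then $\Gamma$ is a non-negative matrix and a
linear $\eta$ is available. We obtain the linear case of \cite{DRW} with an
explicit gain.

\begin{corollary}
  Let \eqref{eq:sub} hold with linear $\gamma_{ij}$, and let $\Gamma$ have
  spectral radius less than one. Let $\kappa$ be the largest row sum of
  $(I-\Gamma)^{-1}$. Then \eqref{eq:iss} holds with $\eta(r)=r/\kappa$. In
  particular, \eqref{eq:net} is ISS with gain $2\kappa\gamma$.
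\end{corollary}

\begin{proof}
  Let $w\in\R^n_+$, $\mu=\max_i(w_i-\Gamma_i(w))$ and
  $\mathbf 1=(1,\ldots,1)^T$. Applying the non-negative matrix
  $(I-\Gamma)^{-1}=\sum_{k\geq0}\Gamma^k$ to $(I-\Gamma)w\leq\mu\mathbf 1$ gives
  $0\leq w\leq\mu(I-\Gamma)^{-1}\mathbf 1$, hence $|w|\leq\kappa\mu$. This is
  the conclusion of Lemma~\ref{lem:gap} for $\eta(r)=r/\kappa$, which is all
  that the proof of Theorem~\ref{thm:main} requires of $\eta\in\K_\infty$.
\end{proof}

\section{Interpretation of the proof}
\label{sec:interp}

\subsection{Connections to known results}

The content of Lemma~\ref{lem:gap} is known. Its conclusion is the uniform
small-gain condition of \cite{MKG21}, written in the maximum norm. That
condition is equivalent to the bound on the solutions of $w\leq\Gamma(w)+v$ in
\cite{DRW} (Lemma~6 of the preprint, Lemma~13 of the journal version). The idea
of applying the small-gain condition to a subset of the components also comes
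from \cite{DRW}. There, and in a related argument of Kawan \cite{Kaw25}, the
subset is shrunk repeatedly, and each round bounds further components. The empty
interval selects a suitable subset at once.

Restarting the ISS estimate at a later time and taking suprema over the
remaining trajectory goes back to \cite{JTP94}. The final distinction between a
dominant input and a dominant initial state is also standard, see
\cite[Lemma~3.7]{Mir21} in the preprint numbering.

The main difference lies between these two steps. The restarted estimate has
$w(\tau+T)$ on the left and $\Gamma(w(\tau))$ on the right, and the small-gain
condition needs the same vector on both sides. In \cite{DRW} this is achieved by
letting time tend to infinity. The limit loses the rate of convergence and its
uniformity in the data, which \cite{SoW96} then has to restore. In
\cite{Mir21,MKG21} uniform convergence is proved as an intermediate property,
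and a further theorem builds a $\KL$ function from it. Inequality \eqref{eq:key}
keeps the mismatch between the two vectors as an error term. These errors add up
to at most $nR$, however many steps are taken, so their average is small at a
known rate. Thus \eqref{eq:decay} replaces both the intermediate property and
the construction of a $\KL$ function.

Finding an empty scale by the pigeonhole principle is a familiar device in
analysis. So is the fact that a bounded monotone sequence must take a small step
early on, which is a simple case of the finite convergence principle discussed
by Tao \cite{Tao08}. We have not found either used to prove the network
small-gain theorem.

\subsection{Role of the hypotheses}

The additive form of $\Gamma$ is used only for monotonicity and for the
inequality $\Gamma_i(w)\leq\Gamma_i(\hat w)+g(a_{k+1})$. The proof is therefore
unchanged if, for some or all $i$, the sum over $j$ is replaced by a maximum
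both in \eqref{eq:sub} and in $\Gamma_i$, and \eqref{eq:sgc} is assumed for the
resulting map. The convention $\gamma_{ii}=0$ of \cite{DRW} is not needed.

The map $D$ supplies the margin $\delta$. An example in \cite{DRW} shows that
the theorem fails without it. Finiteness of the network is used in the
pigeonhole argument and in the bound $V(0)\leq nR$, so our proof does not extend
as it stands to the infinite networks of \cite{MKG21}.

\section{Conclusions}
\label{sec:concl}

For a finite network with additive gains, the strong small-gain condition yields
the scalar inequality \eqref{eq:key}. Global existence and the ISS estimate
follow from it directly, with closed formulas for the comparison functions.

These formulas are not meant to be sharp. For instance, $\tilde\beta$ decays no
faster than $t^{-1/2}$, even when the network converges exponentially. It would
be interesting to know the best transient bound that can be guaranteed from the
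$\beta_i$ and $\Gamma$ alone.

\end{document}
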